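# A Three-Inequality Proof of Violation Descent for Sequential Linearized Feasibility Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract**—Learned solvers for AC optimal power flow (AC-OPF) need a repair step when their predictions violate network limits. Nguyen et al. introduced sequential linearized feasibility seeking (SLFS) for this purpose and proved, through three lemmas, that each damped step lowers the largest violation by an explicit amount. We prove their theorem, with the same hypotheses and constant, by adding three inequalities with weights $1-\alpha$, $\alpha$, and $1$, where $\alpha$ is the damping factor. The argument needs no auxiliary lemma and no convexity or Lipschitz estimate for the violation function. Sharpening one of the three inequalities gives the best possible constant. We also derive their truncated-Jacobian error bound from a single recursion and correct one of its constants.

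## I. Introduction

A neural network can propose setpoints for a distribution feeder very quickly, but these setpoints may violate voltage or current limits. The SLFS procedure of Nguyen et al. [1] repairs them by linearizing the constraints, minimizing the linearized violation plus a proximal term, and moving part of the way to the minimizer. The main theorem of [1] guarantees that this step reduces the true violation.

Earlier work offers two routes to such guarantees. The first treats the violation as a convex Lipschitz function composed with the constraint map. Lipschitz continuity converts the error in the linearized constraints into an error in the violation [2, Lemma 3.2], and convexity controls the damped step [3, Lemma 3.1 and proof of Theorem 4.1]. This route is short once both properties are granted, but they must be checked for the violation function at hand. The proof in [1] follows it, with a Lipschitz lemma, an error-transfer lemma, and a descent lemma based on convexity.

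The second route goes back to Pshenichnyi's linearization method [4], [5] and appears in analyses of sequential quadratic programming such as [6]. It expands each smooth constraint along the step and then takes a maximum or a sum. This is the closest precedent for our argument. We borrow its slack-variable description of the largest violation and its practice of interpolating the constraints themselves. The descent mechanism is therefore classical, and what we offer is a shorter, more elementary proof of the theorem in [1].

Our contributions are as follows:

1. <u>Direct proof:</u> We obtain the theorem as one weighted sum of three inequalities. We never compare the true and linearized violations at the new iterate, select an active constraint, or take a derivative.
2. <u>Sharp constant:</u> The same sum, with the usual strong-convexity improvement of the proximal step (see [2, Proposition 3.3]), raises the factor $1-c$ in the theorem to $2-c$. An example attains this bound.
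3. <u>Jacobian error:</u> We replace the five lemmas behind [1, Proposition 1] with the standard recursion for iterative differentiation [7], [8]. The printed bound can fail when the voltage floor is below one, and we give a corrected version.

**Notation:** Vector inequalities and $[\cdot]_+=\max(\cdot,0)$ act entrywise. A scalar added to a vector is added to every entry. We use the convention $0^0=1$.

## II. Feasibility-Seeking Formulation

The setpoints $\mathbf x$ lie in a compact convex set $\mathcal F$ of device limits. The network limits are $\mathbf l\le\mathbf g(\mathbf x)\le\mathbf u$, where $\mathbf l\le\mathbf u$ and absent bounds are infinite. Each reference point $\hat{\mathbf x}$ has an affine model

$$\mathbf m(\mathbf x;\hat{\mathbf x})=\mathbf A(\hat{\mathbf x})\mathbf x+\mathbf b(\hat{\mathbf x}).$$

With $\phi(\mathbf y)=\|[\mathbf y-\mathbf u]_++[\mathbf l-\mathbf y]_+\|_\infty$, the true and linearized violations are

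$$V(\mathbf x)=\phi(\mathbf g(\mathbf x)),\qquad V^{\rm lin}(\mathbf x;\hat{\mathbf x})=\phi(\mathbf m(\mathbf x;\hat{\mathbf x})).$$

An entry of $\mathbf y$ can violate at most one of its two bounds, so the definition of $\phi$ reads

$$\phi(\mathbf y)\le t\quad\Longleftrightarrow\quad t\ge0\ \text{ and }\ \mathbf l-t\le\mathbf y\le\mathbf u+t.\tag{1}$$

Given $\mathbf x_0\in\mathcal F$ and $\eta>0$, SLFS computes

$$\tilde{\mathbf x}_{k+1}=\operatorname*{argmin}_{\mathbf x\in\mathcal F}\ V^{\rm lin}(\mathbf x;\mathbf x_k)+\frac\eta2\|\mathbf x-\mathbf x_k\|_2^2,\tag{2}$$

$$\mathbf x_{k+1}=\mathbf x_k+\alpha_k\Delta\mathbf x_k,\qquad \Delta\mathbf x_k=\tilde{\mathbf x}_{k+1}-\mathbf x_k,\tag{3}$$

with $\alpha_k\in[0,1]$. Every iterate lies in $\mathcal F$ because $\mathcal F$ is convex.

## III. Proposed Analysis

### A. Proof Overview

By (1), the violation is the amount by which the limits must be widened to contain the constraint values. We know a sufficient widening for the affine model at both ends of the segment $[\mathbf x_k,\tilde{\mathbf x}_{k+1}]$. We also know how far the model can be from the true constraints at $\mathbf x_{k+1}$. Adding these three bounds gives a sufficient widening at $\mathbf x_{k+1}$. The complete proof is in Appendix A.

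### B. Convergence Analysis

We use the model-error hypothesis of [1] unchanged.

**Assumption 1** ([1, Assumption 2]). *There are $\delta>0$ and $\nu\in(0,1]$ such that, for all $\mathbf x,\hat{\mathbf x}$ in a domain containing the iterates,*

$$\mathbf m(\hat{\mathbf x};\hat{\mathbf x})=\mathbf g(\hat{\mathbf x}),\qquad \|\mathbf g(\mathbf x)-\mathbf m(\mathbf x;\hat{\mathbf x})\|_\infty\le\delta\|\mathbf x-\hat{\mathbf x}\|_\infty^{1+\nu}.$$

**Theorem 1** ([1, Theorem 1]). *Let Assumption 1 hold, fix $c\in(0,1)$, and run (2)–(3) with*

$$\alpha_k=\min\left(1,\ \Big(\frac{c\eta}{2\delta}\Big)^{1/\nu}\|\Delta\mathbf x_k\|_2^{(1-\nu)/\nu}\right).\tag{4}$$

*Then, for every $k$,*

$$V(\mathbf x_{k+1})\le V(\mathbf x_k)-(1-c)\,\alpha_k\frac\eta2\|\Delta\mathbf x_k\|_2^2.\tag{5}$$

The proof uses (2) only to know that its objective is no larger at $\tilde{\mathbf x}_{k+1}$ than at $\mathbf x_k$. Any approximate solution in $\mathcal F$ that passes this test therefore satisfies (5) as well. Exact minimization gives more.

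**Corollary 1** (Sharp constant). *Under the hypotheses of Theorem 1, inequality (5) holds with $2-c$ in place of $1-c$.*

As in [1], these results are conditional on Assumption 1 and require $\eta>0$. We do not verify the assumption for any particular power flow linearization.

### C. Differentiation of the Power Flow Solver

The other guarantee in [1] is independent of Theorem 1. It concerns the power flow iteration

$$\mathbf v_{i+1}=\mathbf G(\mathbf v_i,\mathbf s)=\mathbf w+\mathbf R\operatorname{diag}(\overline{\mathbf v}_i)^{-1}\overline{\mathbf s}$$

with fixed point $\mathbf v_\star$. Let $J^{(M)}$ be the derivative of $\mathbf v_k$ in $\mathbf s$ when $\mathbf v_{k-M}$ is held constant, and let $J_\star$ be the derivative of $\mathbf v_\star$. These are real-linear maps, measured in the operator norm induced by the largest modulus of an entry.

**Assumption 2** ([1, Assumption 1]). *All entries of the iterates and of $\mathbf v_\star$ have modulus at least $v^{\min}>0$. Moreover, $\|\mathbf s\|_\infty\le s^{\max}$ and $\beta:=\|\mathbf R\|_\infty s^{\max}/(v^{\min})^2<1$.*

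Set $L_{\mathbf s}=\|\mathbf R\|_\infty/v^{\min}$ and $L_{\mathbf v}=2\beta/v^{\min}$.

**Proposition 1** (Truncation error). *Under Assumption 2, for $0\le M\le k$,*

$$\|J^{(M)}-J_\star\|_\infty\le\frac{\beta^ML_{\mathbf s}}{1-\beta}+\sum_{j=1}^M K_j\beta^{j-1}\|\mathbf v_{k-j}-\mathbf v_\star\|_\infty,$$

*where*

$$K_j=\frac{L_{\mathbf s}}{v^{\min}}+L_{\mathbf v}L_{\mathbf s}\frac{1-\beta^{M-j}}{1-\beta}.$$

In place of $K_j$, the bound in [1] has $L_{\mathbf s}+L_{\mathbf v}L_{\mathbf s}/(1-\beta)$ for $j<M$ and $L_{\mathbf s}$ for $j=M$. Proposition 1 implies that bound when $v^{\min}\ge1$. Otherwise the factor $1/v^{\min}$ cannot in general be dropped (Sec. IV-B). It arises because the Lipschitz constant of $J_{\mathbf s}\mathbf G$ in $\mathbf v$ differs from the bound on its norm. The one-step estimate of [9, Corollary 1] keeps these two constants separate.

## IV. Examples

### A. Sharpness of the Descent Constant

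Take $g(x)=x^2+3$ on $\mathcal F=[-1,1]$, with $l=-\infty$ and $u=0$. The tangent model satisfies Assumption 1 with $\delta=\nu=1$. For $\eta=2$ and $x_0=1$, subproblem (2) minimizes $2x+2+(x-1)^2$, so $\tilde x_1=0$ and $\alpha_0=c$. Hence

$$V(x_0)-V(x_1)=1-(1-c)^2=(2-c)\,c.$$

Corollary 1 thus holds with equality for every $c\in(0,1)$.

### B. Dependence on the Voltage Floor

Take one node with $R=1$, $w=0.95$, $s=0$, $s^{\max}=10^{-4}$, and $v^{\min}=0.9$. Start the iteration at $0.9$ and let $k=M=1$. Then $v_\star=0.95$, and the Jacobian error is

$$\frac1{0.9}-\frac1{0.95}>0.058.$$

The bound printed in [1] evaluates to $L_{\mathbf s}\big(\beta/(1-\beta)+0.05\big)<0.056$, so it fails here. Proposition 1 gives approximately $0.062$.

## V. Conclusion

The descent theorem for SLFS follows from adding three bounds on the constraint values. The same addition covers inexact proximal steps and yields the sharp constant for exact ones. A single recursion also gives the truncated-Jacobian estimate with a corrected dependence on the voltage floor.

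## Appendix

### A. Proof of Theorem 1

Write $\mathbf m=\mathbf m(\cdot\,;\mathbf x_k)$, $\alpha=\alpha_k$, $t=V(\mathbf x_k)$, $d=\|\Delta\mathbf x_k\|_2$, and $\sigma=\eta d^2/2$. Then

$$\mathbf l-t\ \le\ \mathbf m(\mathbf x_k)\ \le\ \mathbf u+t,\tag{6}$$

$$\mathbf l-(t-\sigma)\ \le\ \mathbf m(\tilde{\mathbf x}_{k+1})\ \le\ \mathbf u+(t-\sigma),\tag{7}$$

$$-c\alpha\sigma\ \le\ \mathbf g(\mathbf x_{k+1})-\mathbf m(\mathbf x_{k+1})\ \le\ c\alpha\sigma.\tag{8}$$

- Inequality (6) holds because $\mathbf m(\mathbf x_k)=\mathbf g(\mathbf x_k)$.
- Inequality (7) holds because $\mathbf x_k$ is a candidate in (2) with objective value $t$, so $0\le V^{\rm lin}(\tilde{\mathbf x}_{k+1};\mathbf x_k)\le t-\sigma$.
- Inequality (8) is Assumption 1, since $\|\mathbf x_{k+1}-\mathbf x_k\|_\infty\le\alpha d$ and (4) gives $\delta(\alpha d)^{1+\nu}\le c\alpha\sigma$.

Add (6), (7), and (8) with weights $1-\alpha$, $\alpha$, and $1$. The $\mathbf m$ terms cancel because $\mathbf m$ is affine, leaving

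$$\mathbf l-t'\le\mathbf g(\mathbf x_{k+1})\le\mathbf u+t',\qquad t'=t-(1-c)\alpha\sigma\ \ge\ t-\sigma\ \ge\ 0.$$

By (1), $V(\mathbf x_{k+1})\le t'$, which is (5). ∎

### B. Proof of Corollary 1

Keep the notation above and let $r=V^{\rm lin}(\tilde{\mathbf x}_{k+1};\mathbf x_k)$. For $\theta\in(0,1)$, add (6) and $\mathbf l-r\le\mathbf m(\tilde{\mathbf x}_{k+1})\le\mathbf u+r$ with weights $1-\theta$ and $\theta$. This shows that the candidate $\mathbf x_k+\theta\Delta\mathbf x_k$ has linearized violation at most $(1-\theta)t+\theta r$. Optimality in (2) gives

$$r+\sigma\le(1-\theta)t+\theta r+\theta^2\sigma,$$

that is, $r\le t-(1+\theta)\sigma$. Letting $\theta\to1$ gives $0\le r\le t-2\sigma$. Thus (7) holds with $2\sigma$ in place of $\sigma$, and the sum in Appendix A yields $t'=t-(2-c)\alpha\sigma\ge0$. ∎

### C. Proof of Proposition 1

All norms here are $\infty$-norms. The derivatives of $\mathbf G$ in $\mathbf v$ and $\mathbf s$ are, respectively,

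$$P:\mathbf h\mapsto-\mathbf R\operatorname{diag}(\overline{\mathbf s})\operatorname{diag}(\overline{\mathbf v})^{-2}\overline{\mathbf h},\qquad Q:\mathbf h\mapsto\mathbf R\operatorname{diag}(\overline{\mathbf v})^{-1}\overline{\mathbf h}.$$

Let $P_j,Q_j$ be their values at $\mathbf v_{k-j}$ and $P_\star,Q_\star$ their values at $\mathbf v_\star$. In each case $\|P\|\le\beta$ and $\|Q\|\le L_{\mathbf s}$.

For $|a|,|b|\ge v^{\min}$, we have $|a^{-1}-b^{-1}|\le|a-b|/(v^{\min})^2$. Multiplying by $|a^{-1}+b^{-1}|\le2/v^{\min}$ bounds $|a^{-2}-b^{-2}|$. With $e_j=\|\mathbf v_{k-j}-\mathbf v_\star\|$, it follows that

$$\|P_j-P_\star\|\le L_{\mathbf v}e_j,\qquad\|Q_j-Q_\star\|\le\frac{L_{\mathbf s}}{v^{\min}}\,e_j.$$

Since $\beta<1$, the implicit function theorem gives $J_\star=P_\star J_\star+Q_\star$, so $\|J_\star\|\le L_{\mathbf s}/(1-\beta)$. By the chain rule, $J^{(M)}=D_0$, where

$$D_M=0,\qquad D_{j-1}=P_jD_j+Q_j\quad(j=M,\dots,1).$$

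In particular, $\|D_j\|\le L_{\mathbf s}(1-\beta^{M-j})/(1-\beta)$. Subtracting the equation for $J_\star$ gives

$$D_{j-1}-J_\star=P_\star(D_j-J_\star)+(P_j-P_\star)D_j+(Q_j-Q_\star).$$

Hence $\|D_{j-1}-J_\star\|\le\beta\|D_j-J_\star\|+K_je_j$. Iterating from $\|D_M-J_\star\|\le L_{\mathbf s}/(1-\beta)$ gives the stated bound. ∎
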